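# The Price of Distributional Robustness in K-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust $K$-means places $K$ centers so as to minimize the worst-case squared error over a Wasserstein-2 ball of radius $r$. We determine how many centers this protection costs. For every density on $\mathbb R^d$ with a finite moment of order above two, we prove a Zador formula for the minimax risk that is uniform in $r$. At high resolution, a worst-case risk of $r^2+D$ requires $\Theta(1+\min\{d,\,d^2r^2/D\})$ times as many centers as a nominal risk of $D$, with universal constants. In the intermediate range we find the number of centers up to a factor $1+o(1)$ as $d\to\infty$. For Gaussian data at a fixed rate we compute the minimax risk up to a bounded error, and find that ambiguity raises the redundancy from $\frac12\ln d$ to $\frac32\ln d$. We also solve the high-resolution problem on the line and in the plane, and show that robustness makes the $D_4$, $E_8$ and Leech lattices suboptimal.

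**Index Terms.** Clustering, distributionally robust optimization, Wasserstein distance, vector quantization, redundancy.

## I. Introduction

Cluster centers are usually fitted to one distribution and then used on another. Malik, Kargin and Hassibi [1] proposed to guard against this mismatch by minimizing the worst-case $K$-means risk over a Wasserstein-2 ball. They showed that the dual problem is a soft clustering problem, and gave a descent algorithm for it. Their work leaves a basic question open: how small can the worst-case risk be, and how many additional centers does the guarantee cost?

Without ambiguity, the limits of $K$-means are classical. Zador's theorem gives the optimal risk as $K\to\infty$ [2], [3]. The hexagonal lattice is optimal in the plane [4], and exceptional lattices give the best known quantizers in dimensions 4, 8 and 24 [5]. At a fixed rate, the best codebook of dimension $d$ exceeds the Shannon limit by about $\frac12\ln d$ nats [6], [7]. Pagès and Wilbertz proved a Zador theorem for unbiased, or dual, quantization [8]. The same error governs approximation by inscribed polytopes, where the bounds of [9] leave a factor of order $d$ in the number of points undetermined.

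Less is known under ambiguity. Sakrison's compound rate-distortion function [10] was evaluated for Wasserstein balls around a Gaussian in [11]; see also [12], [13]. That is a first-order limit for i.i.d. sources with an unknown marginal. In the model of [1], the adversary sees the centers and may perturb the whole vector. Writing $V_K(r)$ for the minimax risk, the dual formula and Lemma E.1 of [1] give
$$r^2+V_K(0)\le V_K(r)\le\big(r+\sqrt{V_K(0)}\big)^2 .$$
When $r^2$ is comparable to $V_K(0)$, these bounds allow the required increase in $K$ to be anything from no increase to a factor exponential in $d$.

We show that the factor is of order $d$, and we find its dependence on the radius. The mechanism is geometric. If $\gamma$ is the dual multiplier, the adversary moves a typical point to a location where about $1+d/\gamma$ centers tie for the nearest. No arrangement of the centers prevents this, and each point ends up consuming that many centers.

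### A. Contributions and Organization

Section II states the problem. Section III shows that the soft assignments of [1] obey an exact law that does not depend on the centers. Section IV proves the robust Zador formula and the first main result, Theorem IV.3, which gives the price of robustness for every dimension and radius. It also identifies optimal and unstable configurations. Section V gives the second main result, Theorem V.1, on Gaussian data at a fixed rate. Proofs are in the Appendices.

Besides the duality of [1], [14], we use several earlier ideas. The tiling in Section III is Edelsbrunner's mixed complex [15], and its volume identity is due to Edelsbrunner and Nikitenko [16, Cor. 5.1]. Our random constructions use Efron's exchange argument [17] and Wendel's theorem [18]. Unbiased quantization by convex hulls of random points appears in [19]. The reduction from a general density to periodic configurations follows the pattern of [3], [8].

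*Notation.* The volume of the unit ball of $\mathbb R^d$ is $\kappa_d$, and $a:=2/d$. For a polytope $T$, $|T|$ is its volume in its own dimension. A set is *periodic* if it is a finite union of translates of a full-rank lattice. Its *density* is its number of points per unit volume. We write $t_+=\max\{t,0\}$, and $\mathrm e$ is Euler's number.

## II. Problem Setup

### A. Minimax Clustering Risk

For a nonempty locally finite set of centers $M\subset\mathbb R^d$, put $g_M(y):=\min_{\mu\in M}\|y-\mu\|^2$. Let $\mathsf W_2(\mathbb P,\mathbb Q)^2$ be the infimum of $\mathbb E\|X-Y\|^2$ over couplings of $\mathbb P$ and $\mathbb Q$.

**Definition II.1 (Minimax Risk).** For a nominal distribution $\mathbb P$ with finite second moment,
$$\mathsf{WC}_r(M):=\sup_{\mathsf W_2(\mathbb Q,\mathbb P)\le r}\mathbb E_{\mathbb Q}[g_M],\qquad V_K(\mathbb P,r):=\inf_{\#M\le K}\mathsf{WC}_r(M).$$

No finite set of centers has worst-case risk below $r^2$, so we measure the excess over this floor.

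**Problem II.2 (Price of Robustness).** Let $K(D,r)$ be the least $K$ with $V_K(\mathbb P,r)\le r^2+D$. Determine $K(D,r)$ and the ratio $K(D,r)/K(D,0)$.

### B. Dual Formulation

We use $s=1/\gamma$ in place of the multiplier $\gamma$ of [1]. Define $\ell_0:=g_M$ and
$$\ell_s(x;M):=\sup_{y}\Big\{g_M(y)-\tfrac1s\|y-x\|^2\Big\},\qquad 0<s\le1. \tag{1}$$
An *assignment* is a finitely supported probability vector $\pi$ on $M$. Its mean is $z=\sum_\mu\pi_\mu\mu$.

**Theorem II.3 (Duality [1, Thm. III.2, Lem. III.3], [14, Thm. 1]).** For finite $M$,
$$\mathsf{WC}_r(M)=\inf_{0<s<1}\big\{r^2/s+\mathbb E_{\mathbb P}[\ell_s(X;M)]\big\}. \tag{2}$$
For $0<s<1$,
$$\ell_s(x;M)=\min_\pi\Big\{\sum_\mu\pi_\mu\|x-\mu\|^2+\frac{s}{1-s}\|x-z\|^2\Big\}. \tag{3}$$
The maximizer $y=y_s(x)$ in (1) is unique. A pair $(y,\pi)$ is optimal in (1) and (3) if and only if
$$x=(1-s)y+sz\quad\text{and}\quad \pi\text{ is supported on the centers nearest to }y. \tag{4}$$

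Statements (3) and (4) hold for locally finite $M$ as well. Indeed, the objective in (1) is a locally finite minimum of strongly concave quadratics, and (4) is its first-order condition. Completing the square shows that a pair satisfying (4) is a saddle point, and that for every $y'$,
$$\ell_s(x;M)=\sum_\mu\pi_\mu\|y'-\mu\|^2-\frac1s\|y'-x\|^2+\frac{1-s}{s}\|y'-y\|^2. \tag{5}$$

The loss $\ell_s$ increases with $s$ and decreases when centers are added. It satisfies $g_M\le\ell_s\le g_M/(1-s)$, and $\ell_s\uparrow\ell_1$ as $s\uparrow1$. Optimizing over $s$ in (2) and (3) shows that every assignment rule $\pi(x)$ gives
$$\mathsf{WC}_r(M)\le r^2+\mathbb E\sum_\mu\pi_\mu(X)\|X-\mu\|^2+2r\sqrt{\mathbb E\|X-z(X)\|^2}. \tag{6}$$

## III. Soft Assignments of DR-Clusters

A *Delaunay face* $T$ is the convex hull of the centers nearest to some point. It is a *cell* if $\dim T=d$. Its dual Voronoi face $T^*$ consists of the points for which all vertices of $T$ are nearest centers. The two faces are orthogonal and have complementary dimensions.

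**Lemma III.1 (Mixed Cells).** Let $M$ be locally finite.

1. For $0<s<1$, the sets $(1-s)\operatorname{relint}T^*+sT$ partition $\mathbb R^d$. If $x=(1-s)y+sz$ with $y\in T^*$ and $z\in T$, then $y_s(x)=y$, and every assignment on the vertices of $T$ with mean $z$ is optimal.
2. If every point of $\mathbb R^d$ is within distance $\eta$ of $M$, then for $0\le s\le1$ we have $\ell_s\le\eta^2$. Moreover, deleting the centers farther than $2\eta$ from $x$ does not change $\ell_s(x;M)$.
3. If $\pi$ is supported on the vertices of a Delaunay cell and has mean $x$, then $\ell_1(x;M)=\sum_\mu\pi_\mu\|x-\mu\|^2$.

Proof: Appendix A.

In the rest of this section, $\Lambda$ is periodic, $X$ is uniform on a period cell, and $L_s(\Lambda):=\mathbb E[\ell_s(X;\Lambda)]$.

**Theorem III.2 (Law of the Soft Assignment).** For $0<s<1$, there is a periodic choice of optimal assignments such that $\pi(X)$ has $k+1$ nonzero entries, where
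$$k\sim\operatorname{Binomial}(d,s).$$
Given $k$, these entries are uniformly distributed on the probability simplex. Proof: Appendix A.

The designer thus has no control over how soft the assignments are. The next lemma expresses the risk in two ways that let us use this fact.

**Lemma III.3 (Risk Polynomial).** On $[0,1]$, $L_s$ is a polynomial in $s$ of degree at most $d$. It satisfies $L_s=(1+s)L_0+O(s^2)$, and $s^{-d}L_s$ is nonincreasing. For $0<s<1$ and $\gamma=1/s$,
$$L_s=\frac1s\int_0^s\mathbb E[g_\Lambda(y_t(X))]\,dt=\frac1{\gamma-1}\int_1^\gamma C_{1/u}\,du, \tag{7}$$
where $C_t:=\mathbb E\sum_\mu\pi_\mu(X)\|X-\mu\|^2$ for the optimal assignment at parameter $t$. Proof: Appendix A.

## IV. The Price of Robustness at High Resolution

### A. A Robust Zador Formula

Define
$$Q_d(s):=\inf_{\Lambda\text{ periodic of density }1}L_s(\Lambda),\qquad \Psi_d(u):=\inf_{0<s\le1}\Big\{u\Big(\frac1s-1\Big)+Q_d(s)\Big\}.$$
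The function $Q_d$ is nondecreasing, $s^{-d}Q_d(s)$ is nonincreasing, and $Q_d(s)\le Q_d(0)/(1-s)$. Hence $Q_d$ is continuous on $[0,1]$.

Throughout this section, $\mathbb P$ has a density $f$ and $\mathbb E\|X\|^{2+\delta}<\infty$ for some $\delta>0$. Then $J:=\|f\|_{d/(d+2)}$ is finite by Hölder's inequality.

**Theorem IV.1 (Robust Zador Formula).** For every $r_0<\infty$, as $K\to\infty$,
$$V_K(\mathbb P,r)=r^2+JK^{-2/d}\Big[\Psi_d\big(r^2K^{2/d}/J\big)+o(1)\Big]$$
uniformly in $0\le r\le r_0$. Proof: Appendix B.

At $r=0$ this is Zador's theorem, so $Q_d(0)$ is the classical constant. At the other end, $Q_d(1)-Q_d(s)\le d(1-s)Q_d(1)$, and so $\Psi_d(u)=Q_d(1)$ for $u\ge dQ_d(1)$. Beyond a critical radius of order $K^{-1/d}$, robust clustering therefore reduces asymptotically to the unbiased quantization of [8].

**Remark (Empirical nominal distributions).** The quantity $\sqrt{\mathsf{WC}_r(M)}$ is the supremum of $\|\operatorname{dist}(X+\xi,M)\|_{L^2}$ over $\|\xi\|_{L^2}\le r$. Hence $\sqrt{V_K(\cdot,r)}$ is 1-Lipschitz in $\mathsf W_2$. The formula thus also holds for the empirical distribution $\widehat{\mathbb P}_N$ used in [1], provided $r=O(K^{-1/d})$ and $\mathsf W_2(\widehat{\mathbb P}_N,\mathbb P)=o(K^{-1/d})$. If $d>4$ and $\mathbb P$ has all moments, the latter holds in probability whenever $K=o(N)$ [20].

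### B. The Number of Centers

The number of centers is proportional to $B_d(s):=\kappa_dQ_d(s)^{d/2}$. To find it within a constant factor, we must know $Q_d(s)$ within a factor $1+O(1/d)$.

**Theorem IV.2 (Bounds on the Constant).** For all $d\ge1$ and $0<s<1$,
$$\max\Big\{\frac1{\mathrm e},\ \frac d{\mathrm e}\,s^{1/(1-s)}\Big\}\le B_d(s)\le\Big(\int_0^1(1+sdu)^{2/d}\,du\Big)^{d/2}. \tag{8}$$
On $[0,1]$ we have $\max\{1/\mathrm e,\,sd/\mathrm e^2\}\le B_d(s)\le1+sd/2$. If $s\to0$ and $sd\to\infty$, then $B_d(s)\sim sd/\mathrm e$. Proof: Appendix C.

We can now answer Problem II.2.

**Theorem IV.3 (Price of Robustness).** For every $d\ge1$ and $\theta\ge0$, there is a constant $A_d(\theta)$, independent of $\mathbb P$, such that
$$K\big(D,\sqrt{\theta D}\big)\sim A_d(\theta)\,\frac{(J/D)^{d/2}}{\kappa_d}\qquad(D\to0).$$
With $m:=\min\{d,\ \theta d^2/2\}$,
$$\frac{1+m}{11}\ \le\ \lim_{D\to0}\frac{K(D,\sqrt{\theta D})}{K(D,0)}\ \le\ 14(1+m).$$
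Moreover, if $\theta d\to0$ and $\theta d^2\to\infty$, then
$$A_d(\theta)=(1+o(1))\,\frac{\theta d^2}{2}.$$
Proof: Appendix D.

There are three regimes. For $r\lesssim\sqrt D/d$, robustness costs a constant factor. The cost then grows quadratically in $r$ until $r$ reaches order $\sqrt{D/d}$. From there on it stays of order $d$, however large $\theta$ is. In the middle regime, the proof shows that randomly placed centers are optimal up to a factor $1+o(1)$ in their number. For comparison, the upper bound of [1] gives a price of at most $(\sqrt{1+\theta}+\sqrt\theta)^d$.

### C. Optimal and Unstable Configurations

**Theorem IV.4 (Line and Plane).** For $0\le s\le1$,
$$Q_1(s)=\frac{1+s}{12},\qquad Q_2(s)=\frac{5+5s-s^2}{18\sqrt3}.$$
These values are attained by $\mathbb Z$ and by the hexagonal lattice, for all $s$ at once. Proof: Appendix E.

With Theorem IV.1, this gives the minimax risk explicitly for $d\le2$ at every radius. In higher dimensions the best classical designs need not survive.

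**Theorem IV.5 (Instability).** Suppose a periodic set $\Lambda$ has a Delaunay cell that is not a simplex. For every $0<s\le1$, there are arbitrarily small periodic perturbations of $\Lambda$ with the same density and strictly smaller $L_s$. Proof: Appendix F.

The lattices $D_4$ and $E_8$ and the Leech lattice all have such cells [5]. Hence none of them attains $\Psi_d(u)$ for any $u>0$, although $D_4$, for example, is the optimal four-dimensional lattice at $u=0$ [21]. A related instability of $E_8$ for the covering problem was found in [22].

## V. Gaussian Data at a Fixed Rate

Section IV lets $K\to\infty$ before $d\to\infty$. We now show that the factor $d$ also appears when the two grow together.

**Theorem V.1 (Gaussian Minimax Risk).** Let $\mathbb P=\mathcal N(0,I_d)$, $K=\lceil\mathrm e^{dR}\rceil$ and $r=\varrho\sqrt d$, where $R,\varrho>0$. Put
$$\Delta=\mathrm e^{-2R},\qquad\varrho_c=\frac{\Delta}{1-\Delta},\qquad\bar\varrho=\min\{\varrho,\varrho_c\}.$$
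As $d\to\infty$, locally uniformly in $R$ and $\varrho$,
$$V_K(\mathbb P,r)=(\varrho^2-\bar\varrho^2)\,d+(1+\bar\varrho)^2\Delta\,(d+3\ln d)+O(1).$$
Proof: Appendix G.

For $\varrho\le\varrho_c$, the leading term is the compound distortion-rate function of [11]. For larger $\varrho$ it is strictly greater, since our ambiguity set is not restricted to i.i.d. sources. The logarithmic term should be compared with that of a designer who is told the distribution.

**Proposition V.2 (Informed Designer).** In the same setting, for $0\le\varrho<\varrho_c$,
$$\sup_{\mathsf W_2(\mathbb Q,\mathbb P)\le r}V_K(\mathbb Q,0)=(1+\varrho)^2\Delta\,(d+\ln d)+O(1).$$
Proof: Appendix H.

Since $\Delta(1+j\ln d/d)=(K/d^{j/2})^{-2/d}+o(1/d)$, the informed designer has the classical redundancy of $\frac12\ln d$ nats, while the robust designer has $\frac32\ln d$. Committing to the centers first costs a factor of order $d$ in their number, for every fixed $\varrho\in(0,\varrho_c)$.

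## VI. Conclusion

We determined the fundamental limits of distributionally robust $K$-means at high resolution and for Gaussian data at a fixed rate. In both settings, the price of robustness is of the order of the number of centers that share a typical point. The exact value of $Q_d(s)$ for $d\ge3$ is not determined here. For fixed $s>0$ and large $d$, our bounds on the number of centers differ asymptotically by the factor $s^{-s/(1-s)}\le\mathrm e$.

## Appendix A. Proofs of Lemma III.1, Theorem III.2 and Lemma III.3

*Lemma III.1.* The relative interior of $T^*$ consists of the points whose nearest centers are exactly the vertices of $T$. Part 1 therefore follows from (4) and the uniqueness of $y_s(x)$.

For part 2, (1) gives $\ell_s\le\eta^2$. For $0<s<1$, the centers used by an optimal assignment are within $\eta$ of $y$, and $\|x-y\|=s\|z-y\|\le\eta$. They are thus within $2\eta$ of $x$, and (3) gives the claim. The endpoints follow by taking limits.

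For part 3, every $y$ satisfies
$$g_M(y)-\|y-x\|^2\le\sum_\mu\pi_\mu\|y-\mu\|^2-\|y-x\|^2=\sum_\mu\pi_\mu\|x-\mu\|^2,$$
with equality at the circumcenter of the cell. ∎

*Theorem III.2.* If $\dim T=k$, orthogonality shows that the mixed cell of $T$ has volume $s^k(1-s)^{d-k}|T||T^*|$. Let $w_k$ be the sum of $|T||T^*|$ over the $k$-faces modulo translations, divided by the volume of a period cell. The mixed cells tile space, so
$$\sum_{k=0}^dw_ks^k(1-s)^{d-k}=1\qquad(0<s<1).$$
The polynomials $s^k(1-s)^{d-k}$ are linearly independent, and hence $w_k=\binom dk$.

Given the face $T$, the points $y$ and $z$ are independent and uniform on $T^*$ and $T$. Triangulate each face periodically, without new vertices, and let $\pi$ be the barycentric coordinates of $z$. This assignment is optimal by Lemma III.1. The barycentric coordinates of a uniform point of a simplex are uniform on the probability simplex. ∎

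*Lemma III.3.* By (1), $s\ell_s(x)$ is convex in $s$, has subgradient $g_\Lambda(y_s(x))$, and tends to zero as $s\downarrow0$. This gives the first formula in (7). By (3), $(\gamma-1)\ell_{1/\gamma}(x)$ is concave in $\gamma$ and has supergradient $\sum_\mu\pi_\mu\|x-\mu\|^2$. It tends to zero as $\gamma\downarrow1$ because $\ell_1$ is bounded. This gives the second formula.

By the preceding proof, $G(t):=\mathbb E[g_\Lambda(y_t(X))]=\sum_kb_kt^k(1-t)^{d-k}$, with $b_k\ge0$ independent of $t$. Thus $G$ has degree at most $d$ and $t^{-d}G(t)$ is nonincreasing. Both properties pass to $L_s=\int_0^1G(su)\,du$, and extend to the endpoints by continuity.

Finally, almost every $x$ has a unique nearest center. For such $x$, (4) gives $\ell_s(x)=g_\Lambda(x)/(1-s)$ for all small $s$. Since $0\le(\ell_s-g_\Lambda)/s\le g_\Lambda/(1-s)$, dominated convergence shows that the derivative of $L_s$ at zero is $L_0$. ∎

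## Appendix B. Proof of Theorem IV.1

Put $F_K(s):=K^a\inf_{\#M\le K}\mathbb E_{\mathbb P}[\ell_s(X;M)]$ and $s_K:=1-K^{-3}$. Fix $0<\varepsilon<1/2$ and a cube $C=[-2^q,2^q)^d$, divided into congruent half-open cubes $C_i$. Let $\bar f$ equal the average $f_i$ of $f$ on each $C_i$, and zero outside $C$. As the partition is refined, $\bar f\to f1_C$ in $L^1$, and hence in $L^{d/(d+2)}$.

*Step 1: Lower bound.* Fix $0\le s<1$ and $\#M\le K$. Let $\Gamma$ be an infinite cubic grid that subdivides the $C_i$ and has $(\varepsilon+o(1))K$ points in $C$. Its covering radius $\eta$ satisfies $K^a\eta^2\to b$, where $b$ does not depend on the partition. Put $M'=M\cup\Gamma$ and $n_i=\#(M'\cap C_i)$.

Let $\Lambda_i$ be the periodic extension of $M'\cap C_i$. Both $M'$ and $\Lambda_i$ contain $\Gamma$. By Lemma III.1, their losses are at most $\eta^2$ and agree on $C_i$ outside a boundary layer of width $2\eta$. By scaling,
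$$\int_{C_i}\ell_s(x;M')\,dx\ge Q_d(s)|C_i|^{1+a}n_i^{-a}-O(\eta^3).$$
Hölder's inequality gives $\sum_if_i|C_i|^{1+a}n_i^{-a}\ge\|\bar f\|_{d/(d+2)}(\sum_in_i)^{-a}$. Therefore
$$\liminf_KF_K(s)\ge(1+\varepsilon)^{-a}Q_d(s)\|\bar f\|_{d/(d+2)}-b\|f1_C-\bar f\|_1.$$
Refine the partition, then let $\varepsilon\to0$ and $q\to\infty$. This gives $\liminf_KF_K(s)\ge JQ_d(s)$.

*Step 2: Upper bound inside $C$.* Fix $0<s\le1$, and write $s'=\min\{s,s_K\}$. Choose $\Lambda$ of density one with $L_s(\Lambda)\le Q_d(s)+\varepsilon$. Choose $\lambda_i>0$ with $\sum_i\lambda_i|C_i|=1-2\varepsilon$. For each $i$, take the points of $(\lambda_iK)^{-1/d}\Lambda$ whose distance to $C_i$ is at most twice the covering radius of that set. This uses $(1-2\varepsilon+o(1))K$ centers.

Rescalings of a bounded periodic function converge weakly to its mean. By Lemma III.1, any $M$ containing these centers therefore satisfies
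$$\limsup_KK^a\int_C\ell_{s'}(x;M)f(x)\,dx\le(Q_d(s)+\varepsilon)\sum_i\lambda_i^{-a}f_i|C_i|.$$
The infimum of the last sum over the $\lambda_i$ is $(1-2\varepsilon)^{-a}\|\bar f\|_{d/(d+2)}$.

*Step 3: The tail.* Add the origin. For $q<j\le j_K:=\lceil\ln^2K\rceil$, add the vertices of the subdivision of $[-2^j,2^j]^d$ with $\lceil cK^{1/d}2^{-j\delta/2}\rceil$ intervals per side. For small $c=c(\varepsilon,\delta,d)$ and large $K$, this adds at most $\varepsilon K$ centers.

If $2^{j-1}\le\|x\|_\infty\le2^j$, write $x$ as a convex combination of the vertices of its subcube. Then (3) gives $\ell_{s'}(x)\le c'K^{-a}\|x\|^{2+\delta}$, with $c'$ independent of $q$. Outside the last cube, $\ell_{s'}(x)\le K^3\|x\|^2$, which contributes $O(K^32^{-\delta j_K})=o(K^{-a})$.

Let $K\to\infty$, refine the partition, let $q\to\infty$, and finally let $\varepsilon\to0$. We obtain $\limsup_KF_K(\min\{s,s_K\})\le JQ_d(s)$.

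*Step 4: Uniformity.* The functions $s\mapsto F_K(\min\{s,s_K\})$ are nondecreasing, and $Q_d$ is continuous. Steps 1–3 therefore give uniform convergence to $JQ_d$ on $[0,1]$. By (2),
$$K^a(V_K-r^2)=\inf_{0<s<1}\big\{K^ar^2(1/s-1)+F_K(s)\big\}.$$
Replacing $s$ by $\min\{s,s_K\}$ does not increase the second term, and increases the first by $O(r_0^2K^{a-3})=o(1)$. The theorem follows. ∎

## Appendix C. Proof of Theorem IV.2

*Step 1: Rearrangement.* Let $\Lambda$ have density one, with $n$ centers per period cell, and use the assignments of Theorem III.2. For $0<p<1$, put
$$h(p):=\mathbb E\,\#\{\mu:\pi_\mu(X)>p\}=\frac1n\sum_{\mu}\operatorname{vol}\{x\in\mathbb R^d:\pi_\mu(x)>p\},$$
where the last sum is over the centers of one period cell. Among sets of volume $v$, the ball centered at $\mu$ minimizes $\int\|x-\mu\|^2dx$, with value $\kappa_d^{-a}v^{1+a}/(1+a)$. Apply this to each level set, use the convexity of $v^{1+a}$, and integrate over $p$:
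$$C_s\ge\frac{\kappa_d^{-a}}{1+a}\int_0^1h(p)^{1+a}\,dp. \tag{9}$$
For hard assignments, $h=1$, and the same argument gives Zador's bound $B_d(0)\ge(1+a)^{-1/a}\ge1/\mathrm e$. This extends to all $s$ by monotonicity.

*Step 2: The cost of softness.* Since $\sum_\mu\pi_\mu=1$, the function $h$ is a probability density. By Theorem III.2, its mean is
$$\int_0^1p\,h(p)\,dp=\frac12\,\mathbb E\sum_\mu\pi_\mu^2=\mathbb E\frac1{k+2}\le\mathbb E\frac1{k+1}\le\frac1{sd}.$$
The exponential density maximizes entropy on $[0,\infty)$ for a given mean, so $\int h\ln h\ge\ln(sd)-1$. Jensen's inequality gives $\int h^{1+a}\ge(sd/\mathrm e)^a$. With $1+a\le\mathrm e^a$, (9) becomes $C_s\ge(sd/(\mathrm e^2\kappa_d))^a$.

Insert this in the second formula of (7), and apply Jensen's inequality again:
$$L_s\ge\Big(\frac d{\mathrm e^2\kappa_d}\Big)^a\exp\Big(-\frac a{\gamma-1}\int_1^\gamma\ln u\,du\Big)=\Big(\frac{d\,s^{1/(1-s)}}{\mathrm e\,\kappa_d}\Big)^a.$$
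This is the lower bound in (8).

*Step 3: Random centers.* For $d=1$, both upper bounds follow from Theorem IV.4, which is proved independently and gives $B_1<1$. Let $d\ge2$. Take $X,U_1,U_2,\dots$ independent and uniform on $[0,1)^d$, and put $\Lambda_n=\{U_1,\dots,U_n\}+\mathbb Z^d$. Fix $0<t<1$. Let $y=y_t(X)$ for $\Lambda_n$, and let $G=g_{\Lambda_n}(y)$.

Suppose $U_{n+1}+\mathbb Z^d$ meets the open ball of radius $\sqrt G$ about $y$. Then every optimal assignment of $X$ in $\Lambda_{n+1}$ uses this coset. Otherwise an optimal pair for $\Lambda_{n+1}$ would also satisfy (4) for $\Lambda_n$. Its maximizer would be $y$, and its centers would not be the nearest ones in $\Lambda_{n+1}$.

By Theorem III.2, the expected number of cosets used by every optimal assignment is at most $1+td$. Exchangeability gives
$$\kappa_d\,\mathbb E\big[\min\{G,\tfrac14\}^{d/2}\big]\le\frac{1+td}{n+1}.$$
Always $G\le d/4$. The event $G>1/4$ forces the covering radius of $\Lambda_n$ to exceed $1/2$, which has probability exponentially small in $n$. Jensen's inequality now yields $n^a\mathbb E G\le\kappa_d^{-a}(1+td)^a+o(1)$, uniformly in $t$. Since $Q_d(s)\le n^a\mathbb E L_s(\Lambda_n)$, the first formula of (7) gives the upper bound in (8).

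*Step 4: Consequences.* The simpler bounds follow from $s^{s/(1-s)}\ge1/\mathrm e$, Jensen's inequality, and continuity. The upper bound in (8), divided by $sd$, is the $L^a[0,1]$ mean of $u+1/(sd)$. This mean is monotone in $a$ and in $1/(sd)$. As both tend to zero, it tends to $\exp\int_0^1\ln u\,du=1/\mathrm e$. The lower bound matches, because $s^{s/(1-s)}\to1$ as $s\to0$. ∎

## Appendix D. Proof of Theorem IV.3

Define
$$A_d(\theta):=\inf_{\theta/(1+\theta)<s\le1}B_d(s)\big(1-\theta(1/s-1)\big)^{-d/2}.$$
For fixed $A>0$, take $K=\lceil A\kappa_d^{-1}(J/D)^{d/2}\rceil$ and $r^2=\theta D$. Theorem IV.1 gives
$$\frac{V_K-r^2}{D}\longrightarrow\inf_{0<s\le1}\big\{\theta(1/s-1)+(B_d(s)/A)^a\big\}.$$
This limit is below one exactly when $A>A_d(\theta)$. It is strictly decreasing in $A$, because $B_d\ge1/\mathrm e$, and so it exceeds one when $A<A_d(\theta)$. This proves the first assertion. Also $A_d(0)=B_d(0)\in[1/\mathrm e,1]$, so we may assume $\theta>0$.

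*Lower bound.* Put $\tau=\theta d/2$ and $\tau'=\min\{\tau,1\}$, so that $m=\tau'd$. Then
$$\big(1-\theta(1/s-1)\big)^{-d/2}\ge\mathrm e^{\tau(1/s-1)}\ge\mathrm e^{\tau'/s-1}\ge\tau'/s.$$
Theorem IV.2 gives $A_d(\theta)\ge\max\{1/\mathrm e,\,m/\mathrm e^2\}\ge(1+m)/11$.

*Upper bound.* If $\tau\ge1$, take $s=1$. Otherwise take $1/s=1+2/(\theta(d+2))$, which gives
$$A_d(\theta)\le(1+2/d)^{d/2}B_d(s)\le\mathrm eB_d(s)\le\mathrm e(1+\tfrac32m).$$
In both cases $A_d(\theta)\le5(1+m)$. Dividing by $A_d(0)$ gives the bounds on the price.

*The intermediate regime.* Let $\tau\to0$ and $m\to\infty$. The last choice of $s$ has $s\to0$ and $sd\sim m$, so $A_d(\theta)\le\mathrm eB_d(s)\sim m$. Conversely, for $s\le\sqrt\tau$, (8) gives
$$B_d(s)\,\mathrm e^{\tau(1/s-1)}\ge(1-o(1))\,sd\,\mathrm e^{\tau/s-1}\ge(1-o(1))\,m.$$
For $s>\sqrt\tau$, we have $B_d(s)\ge d\sqrt\tau/\mathrm e^2$, which eventually exceeds $m$. ∎

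## Appendix E. Proof of Theorem IV.4

We use the classical values $Q_1(0)=1/12$ and $Q_2(0)=5/(18\sqrt3)$, attained by $\mathbb Z$ and the hexagonal lattice [3], [4]. For $d=1$, Lemma III.3 gives $L_s=(1+s)L_0$, which proves the claim.

For $d=2$, the quadratic $L_s$ is determined by $L_0$, its derivative $L_0$ at zero, and $L_1$:
$$L_s=(1-s)(1+2s)L_0+s^2L_1.$$
Both coefficients are nonnegative. It remains to minimize $L_1$; the minimum is known [23], and the argument is short.

Triangulate the Delaunay cells. On a triangle $T$, Lemma III.1 gives $\ell_1=\sum_{i<j}\pi_i\pi_j\|\mu_i-\mu_j\|^2$. Its average is $\frac1{12}\sum_{i<j}\|\mu_i-\mu_j\|^2$, which is at least $|T|/\sqrt3$ by Weitzenböck's inequality. At density one, a period with $n$ centers has $2n$ triangles of total area $n$. Hence
$$L_1\ge\frac1{n\sqrt3}\sum_T|T|^2\ge\frac1{2\sqrt3},$$
with equality for the hexagonal lattice. Substitution gives $Q_2(s)$. ∎

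## Appendix F. Proof of Theorem IV.5

Let $T$ be a nonsimplicial cell with circumcenter $o$. Choose an affine dependence $(\beta_\mu)$ among its vertices and a vertex $\mu_0$ with $\beta_{\mu_0}\ne0$. Move only $\mu_0$, to $\mu_0+h$, and let $\Phi(h)$ be the integral over $\mathbb R^d$ of the change in $\ell_s$.

By Lemma III.1, for $\|h\|\le1$ the change is confined to a fixed ball. It suffices to find arbitrarily small $h$ with $\Phi(h)<0$, because the move can then be repeated along a sufficiently sparse sublattice of periods.

*Case $s<1$.* Keep any measurable choice of optimal assignments fixed in (3). Using (4),
$$\Phi(h)\le2\Big\langle h,\int\pi_{\mu_0}(x)\,(\mu_0-y_s(x))\,dx\Big\rangle+O(\|h\|^2).$$
If $\Phi\ge0$ near zero, the integral vanishes for every such choice. On a small ball about the image of the vertex average in $(1-s)o+sT$, we have $y_s=o$, and we can choose assignments whose weights on all vertices of $T$ are bounded away from zero. Adding a small multiple of $\beta$ on this ball preserves optimality. It changes the integral by a nonzero multiple of $\mu_0-o$, a contradiction.

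*Case $s=1$.* By Lemma III.1 and the standard lifting of Delaunay cells, the graph of $\ell_1(x)+\|x\|^2$ is the lower convex hull of the points $(\mu,\|\mu\|^2)$. Inserting a center $p$ into $\Lambda\setminus\{\mu_0\}$ adds one pyramid for each visible facet. The integrated loss thus decreases by
$$\frac1{d+1}\sum_{T'}|T'|\,\big(R_{T'}^2-\|p-o_{T'}\|^2\big)_+.$$
Here $T'$ ranges over the cells of $\Lambda\setminus\{\mu_0\}$, with circumcenters $o_{T'}$ and circumradii $R_{T'}$. The sum is locally finite.

Since $\beta_{\mu_0}\ne0$, the other vertices of $T$ span one of these cells, and $\mu_0$ lies on its circumsphere. The directional derivative of the sum at $p=\mu_0$ is therefore convex and positively homogeneous, but not linear. It must be positive in some direction, and $\Phi<0$ for small moves in that direction. ∎

## Appendix G. Proof of Theorem V.1

Constants may depend on $R$ and $\varrho$, locally uniformly, and $d$ is large. Put
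$$n=\frac{d-1}2,\qquad v=\Delta\Big(1+\frac{3\ln d}d\Big),\qquad\alpha=(1+\bar\varrho)(1-\Delta)\le1.$$
Then $Kv^n=\Theta(d^{3/2})$. The direction $U=X/\|X\|$ is uniform and independent of $\|X\|$. We have $\mathbb E\|X\|=\sqrt d+O(d^{-1/2})$, and $\|X\|-\sqrt d$ has sub-Gaussian tails uniformly in $d$.

Let $\sigma(c)=\Pr(U_1\ge c)=\omega_d\int_c^1(1-u^2)^{n-1}du$, where $\omega_d=\Theta(\sqrt d)$. Inserting $u\le1\le u/c$ in the integral gives
$$\frac{\omega_d}{2n}(1-c^2)^n\le\sigma(c)\le\frac{\omega_d}{2nc}(1-c^2)^n,\qquad0<c\le1. \tag{10}$$

### A. Achievability

For integers $|i|\le\lceil\ln d\rceil$, put $m_i=\sqrt d+i$ and $K_i=\lfloor K2^{-|i|}/4\rfloor$. Define $c_i\in(0,1)$ by $K_i\sigma(c_i)=8d$. By (10),
$$1-c_i^2\le v+O\big((1+|i|)/d\big).$$
The codebook consists of the origin and, for each $i$, $K_i$ independent uniform points on the sphere of radius $\alpha m_i/c_i$. It has at most $K$ points.

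Fix a unit vector $u$. The number of points in shell $i$ with $\langle\mu,u\rangle\ge\alpha m_i$ is binomial with mean $8d$, so it is at least $4d$ with probability $1-\mathrm e^{-\Omega(d)}$. The projections of these points onto $u^\perp$ are independent and symmetric, and have a density.

By Wendel's theorem [18], the convex hull of $N$ such vectors in $\mathbb R^{d-1}$ misses the origin with probability $2^{1-N}\sum_{j<d-1}\binom{N-1}j$. For $N=4d$ this is $\mathrm e^{-\Omega(d)}$. Hence, with probability $1-\mathrm e^{-\Omega(d)}$, the point $\alpha m_iu$ is a convex combination of shell $i$ and the origin.

Call $x$ good if $|\|x\|-\sqrt d|\le\ln d$ and this holds for $u=x/\|x\|$ and every $i$. By averaging, some codebook has $\mathbb E[\|X\|^2;X\text{ not good}]=O(d^{-10})$. Assign points that are not good to the origin. For good $x$, round $\|x\|$ without bias to one of the two adjacent $m_i$, and use the corresponding convex combination. Then $z(x)=\alpha x$ and
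$$\sum_\mu\pi_\mu\|\mu\|^2\le\alpha^2(\|x\|^2+1)\Big(\frac1{1-v}+O\Big(\frac{1+|\|x\|-\sqrt d|}d\Big)\Big).$$
Thus (6) gives
$$V_K\le d\Big[\varrho^2+1-2\alpha+\frac{\alpha^2}{1-v}+2\varrho(1-\alpha)\Big]+O(1).$$
The stated upper bound follows from $(\varrho-\bar\varrho)(1-\alpha)=0$ and
$$\frac{\alpha^2}{1-v}=(1+\bar\varrho)^2\Big(1-\Delta+\frac{3\Delta\ln d}d\Big)+o(1/d).$$

### B. Converse

Since $1/s\ge1$ in (2), lowering $\varrho$ to $\bar\varrho$ lowers $V_K$ by at least $(\varrho^2-\bar\varrho^2)d$. We may therefore assume $\varrho=\bar\varrho$.

Choose $M$ and $0<s<1$ with $r^2/s+\mathbb E\ell_s(X;M)<V_K+1$. After a small perturbation, $0\notin M$ and all Delaunay faces are simplices. By Lemma III.1, the optimal assignment is then unique and affine on each of finitely many closed mixed cells, so it is Lipschitz. On the cell of a $k$-face $T$, the Jacobian of $z$ is $1/s$ times the orthogonal projection onto the directions of $T$. Hence
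$$\operatorname{div}z=\frac ks,\qquad\langle\nabla\pi_\mu,\mu-z\rangle=\frac{1-\pi_\mu}s\quad\text{for each vertex }\mu\text{ of }T. \tag{11}$$

We use the first- and second-order Stein identities [24]. For a Lipschitz field $w:\mathbb R^d\to\mathbb R^d$, they state that
$$\mathbb E\langle X,w\rangle=\mathbb E\operatorname{div}w,\qquad\mathbb E\big(\langle X,w\rangle-\operatorname{div}w\big)^2=\mathbb E\|w\|^2+\mathbb E\operatorname{tr}\big[(Dw)^2\big]. \tag{12}$$

*Step 1: Structure of near-optimal centers.* Choose $t=(1+\varrho)\sqrt d+O(d^{-1/2})$ with $\mathbb E(t-\|X\|)^2=r^2$. Put $Y=y_s(X)$ and $Z=z(X)$, and let $\hat\mu$ have conditional law $\pi(X)$. For each center, put $c_\mu=\langle U,\mu\rangle/\|\mu\|$ and $S_\mu=1-c_\mu^2$. Write $S=S_{\hat\mu}$. Applying (5) with $y'=tU$,
$$V_K+1\ge t^2\,\mathbb ES+\mathbb E(\|\hat\mu\|-tc_{\hat\mu})^2+\frac{1-s}s\,\mathbb E\|Y-tU\|^2. \tag{13}$$

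A union bound and (10) give $\Pr(S\le\Delta\mathrm e^{-u/n})=O(\mathrm e^{-u})$ for $u\ge0$. Hence $\mathbb E(\Delta-S)_+=O(1/d)$. Achievability gives $V_K\le t^2\Delta+O(\ln d)$. By (13), each of
$$t^2\,\mathbb E|S-\Delta|,\qquad\mathbb E(\|\hat\mu\|-tc_{\hat\mu})^2,\qquad\mathbb E\|(1-s)(Y-tU)\|^2$$
is $O(\ln d)$. Since $|S-\Delta|\le1$, the variable
$$\xi:=\langle U,\hat\mu\rangle-t(1-\Delta)=c_{\hat\mu}(\|\hat\mu\|-tc_{\hat\mu})+t(\Delta-S)$$
satisfies $\mathbb E\xi^2=O(\ln d)$.

By (4),
$$sZ=X-(1-s)tU-(1-s)(Y-tU). \tag{14}$$
Taking the inner product with $U$ and then the expectation gives $st\Delta=t-\mathbb E\|X\|+O(\sqrt{\ln d})$. Thus $s\to\varrho/((1+\varrho)\Delta)>0$.

*Step 2: Many centers are active.* Put $w=Z-\alpha X$. Its component along $U$ is $\mathbb E[\xi\mid X]+t(1-\Delta)-\alpha\|X\|$. By (14), its orthogonal component is that of $-s^{-1}(1-s)(Y-tU)$. Therefore $\mathbb E\|w\|^2=O(\ln d)$.

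Also $\operatorname{tr}[(Dw)^2]=O(d)$ and $\operatorname{div}w=k/s-\alpha d$. The second identity in (12) and the Cauchy–Schwarz inequality give
$$\mathbb E|k-\alpha sd|=O(\sqrt{d\ln d}). \tag{15}$$

*Step 3: Their weights are of order $1/d$.* Put $\varphi(p)=p\ln(1+dp)$, so that $0\le\varphi'(p)\le2dp$. Define
$$H=\sum_\mu\varphi(\pi_\mu)\le\ln(1+d),\qquad\zeta(x)=\sum_\mu\varphi(\pi_\mu(x))\,(\mu-z(x)).$$
The field $\zeta$ is Lipschitz. By (11), almost everywhere,
$$s\operatorname{div}\zeta=\sum_{\mu:\,\pi_\mu>0}\varphi'(\pi_\mu)(1-\pi_\mu)-kH\le2d-kH.$$
Since $\langle U,\hat\mu-Z\rangle=\xi-\mathbb E[\xi\mid X]$,
$$\mathbb E|\langle X,\zeta\rangle|\le\ln(1+d)\sqrt{d\,\mathbb E\xi^2}=o(d).$$
The first identity in (12) gives $\mathbb E[kH]=O(d)$. With (15),
$$\alpha sd\,\mathbb EH\le\mathbb E[kH]+\ln(1+d)\,\mathbb E|k-\alpha sd|=O(d).$$
Hence $\mathbb EH=O(1)$.

*Step 4: Counting caps.* Put $W_\mu=(n\ln(v/S_\mu))_+$. By (10), $\Pr(W_\mu>u)=O(\mathrm e^{-u}d/K)$ for $u\ge0$, and so $\mathbb E[W_\mu\mathrm e^{W_\mu/2}]=O(d/K)$. For $p,W\ge0$,
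$$pW\le2\varphi(p)+W\mathrm e^{W/2}/d,$$
because either $W\le2\ln(1+dp)$ or $p\le\mathrm e^{W/2}/d$. Summing over the centers,
$$\mathbb EW_{\hat\mu}=\mathbb E\sum_\mu\pi_\mu W_\mu\le2\,\mathbb EH+O(1)=O(1).$$
Finally, $S\ge v(1-W_{\hat\mu}/n)$. By (13),
$$V_K\ge t^2v-O(1)=(1+\varrho)^2\Delta(d+3\ln d)-O(1).\qquad∎$$

## Appendix H. Proof of Proposition V.2

Keep the notation of Appendix G. Put $v_1=\Delta(1+\ln d/d)$ and $c_1=\sqrt{1-v_1}$, so that $K\sigma(c_1)=\Theta(1)$.

*Lower bound.* For any $K$ nonzero centers, (10) and a union bound give $\Pr(\min_\mu S_\mu\le v_1\mathrm e^{-u/n})=O(\mathrm e^{-u})$. Hence $\mathbb E\min_\mu S_\mu\ge v_1-O(1/d)$. Since $g_M(X)\ge\|X\|^2\min_\mu S_\mu$ and $\|X\|$ is independent of $U$, we get $V_K(\mathbb P,0)\ge dv_1-O(1)$. Now take $\mathbb Q=\mathcal N(0,(1+\varrho)^2I_d)$, which lies in the ball, and rescale.

*Upper bound.* Take $K$ independent uniform unit vectors $u_j$, and put $\bar c=\mathbb E\max_j\langle U,u_j\rangle$. For $0\le u<c_1$, (10) gives
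$$K\sigma(c_1-u)=\Omega\big((1+c_1u)^n\big)=\Omega(du).$$
The maximum is below $c_1-u$ with probability at most $\mathrm e^{-K\sigma(c_1-u)}$, and it is negative with probability $2^{-K}$. Thus $\bar c\ge c_1-O(1/d)$.

Use the centers $\alpha\sqrt d\,u_j/\bar c$. For any fixed $\mathbb Q$ in the ball and $Y\sim\mathbb Q$, their expected risk is
$$\mathbb E(\|Y\|-\alpha\sqrt d)^2+\alpha^2d\,(\bar c^{-2}-1).$$
Since $\alpha<1$, the triangle inequality in $L^2$ bounds the first term by $(1+\varrho-\alpha)^2d+O(1)$. Substituting $\alpha=(1+\varrho)(1-\Delta)$ bounds the sum by $(1+\varrho)^2\Delta(d+\ln d)+O(1)$, uniformly in $\mathbb Q$. ∎
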